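# Causal Identification from Multiple Selection-biased Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete algorithms for causal effect identification cover either many unbiased datasets or a single dataset affected by sample selection. In practice, evidence comes from several experiments and populations, and each may have passed through its own selection stages. This paper solves the identification problem for such collections when all variables are recorded. The interventions, the selection stages, and the pattern of mechanisms shared between populations are arbitrary. We give a necessary and sufficient condition, checkable in polynomial time, for identifying any conditional causal effect in a population or in a selected sub-population. The condition consists of one linear system per relevant variable. The resulting formulas contain roots, and roots of every order are unavoidable. For unconditional effects in one population, the characterization extends to hidden confounders that do not act on ancestors of selection. Without this restriction, one hidden confounder makes the problem coNP-hard. The algorithm combines the score functions of different environments with signed weights so that the unknown factors cancel, and our main result is that this cancellation is complete.

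## 1 Introduction

Data fusion aims to answer a causal question using studies that were not designed for it [2]. The studies can differ from the target in the variables they intervene on, the population they are drawn from, and the rules by which units enter the sample. Given the causal graph, one asks whether their distributions determine the target effect and, if they do, by what formula.

**Multiple selection-biased environments.** Complete answers are known for collections of unbiased studies [3, 4, 5] and for a single biased observational study [6, 7, 8, 9]. Much less is known when these difficulties occur together. Tikka, Hyttinen, and Karvanen [11] single out two such settings: transportability combined with selection bias, and multiple sources of selection bias. They give a search procedure that is sound but has no completeness guarantee. To our knowledge, neither setting has been characterized, even for graphs without hidden variables.

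We approach this problem with an idea that Varıcı, Acartürk, Shanmugam, and Tajer [1] developed for causal representation learning. The score function of an environment is linear in the binary vector that lists its mechanisms. Hence, a signed combination of observed scores can reproduce the score of an environment that was never observed. In [1], such combinations isolate latent mechanisms from multi-node interventions. We use them to cancel selection. Our contributions are as follows.

- For fully recorded models, we characterize identifiability from arbitrary collections of biased and unbiased environments, and we give a sound and complete polynomial-time algorithm (Theorem 1).
- For every $q\ge2$, we exhibit an identifiable effect of algebraic degree exactly $q$ over the input probabilities. Thus, the roots in our formulas cannot be removed (Theorem 2).
- For unconditional effects in one population, we extend the characterization to hidden confounders that avoid the ancestors of selection (Theorem 3).
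- We prove that the problem is coNP-hard if we allow one unrestricted hidden confounder, or studies that omit variables (Theorem 4).

**Challenges of multiple biased environments.** Without selection, a mechanism can be read from any one environment that uses it. With selection, it may be determined only by many environments jointly. Moreover, a mechanism that remains undetermined distorts the distribution of its parents, so it acts on them as a further selection stage. These effects make necessity the difficult direction. A counterexample must match all the environments simultaneously and keep every mechanism normalized, and its changes must survive the marginalization in the query.

### 1.1 Related literature

**Selection bias and data fusion.** Table 1 lists the closest results. In addition, [10] treats identification under selection when only an ancestral graph is known, and [12] characterizes when an adjustment formula generalizes a biased experiment. The study in [13] considers a different form of selection, in which units are systematically assigned to datasets.

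**Table 1.** Comparison with existing identification results.

| Work | Sources | Selection | Hidden confounders | Guarantee |
|---|---|---|---|---|
| [3, 4, 5] | many | none | yes | complete |
| [7, 8] | one | one stage | yes | complete |
| [9] | one | one stage | no | complete for sub-population effects |
| [11] | many | many stages | yes | sound |
| **Theorem 1** | many | many stages | no | complete |
| **Theorem 3** | many, one population | many stages | away from selection | complete |
| **Theorem 4** | many, one population | one stage | one | coNP-hard |

**Products and ratios of distributions.** The cancellation of selection in odds ratios is classical; see [15]. Bravo-Hermsdorff et al. [14] predict unseen regimes of a factor graph by a product of powers of observed densities. They obtain the exponents from a linear system, which they show to be almost-everywhere necessary *among formulas of that form*. Our weights vary from variable to variable and exploit the normalization of causal mechanisms. Our necessity result applies to all possible formulas.

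**Limits of identification.** Do-calculus was recently shown to be incomplete for the unrestricted identification problem [16], so incompleteness as such is not new. Theorem 2 exhibits it with one population, one selection stage, and no hidden variables. Hardness is known for graphs with context-specific independences [17], whereas Theorem 4 concerns ordinary causal graphs.

## 2 Setting and preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. For a vector $v$ and an index set $A$, we write $v_A$ for the subvector on $A$. The unit vector at index $f$ is $\mathbf e_f$. The column space of $\mathbf D$ is $\operatorname{im}(\mathbf D)$, which is $\{0\}$ if $\mathbf D$ has no columns.

### 2.1 Causal model

The variables $V_1,\dots,V_n$ have finite state spaces and are listed in a causal order. We are given a finite set $\mathcal F$ of *factors* of two kinds.

- A **mechanism** $f$ belongs to a node $o(f)\in[n]$ and has parents $\operatorname{pa}(f)\subseteq[o(f)-1]$. Its *scope* is $\operatorname{pa}(f)\cup\{o(f)\}$. A node may have several mechanisms, which represent different populations or soft interventions.
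- A **filter** $f$ represents a selection stage. Its parents $\operatorname{pa}(f)\subseteq[n]$ form its scope.

A *model* $\theta$ assigns a strictly positive conditional distribution $\theta_f(v_{o(f)}\mid v_{\operatorname{pa}(f)})$ to each mechanism. It assigns a retention probability $\theta_f(v_{\operatorname{pa}(f)})\in(0,1]$ to each filter. These functions are unknown and otherwise unrestricted.

### 2.2 Selection-biased environments

An environment $m$ uses a known set $\mathcal F^m\subseteq\mathcal F$ containing at most one mechanism per node. The nodes without a mechanism are set by the experimenter and form the set $I^m$. Define

$$
p^m(v)\propto\prod_{f\in\mathcal F^m}\theta_f(v). \tag{1}
$$

There are $M$ *source* environments. Source $m$ reveals the conditional distribution $p^m(v\mid v_{K^m})$, for a given set $K^m\subseteq[n]$ and all values $v_{K^m}$.

For $K^m=I^m$, this is the usual biased experimental distribution $P(v\mid \mathrm{do}(v_{I^m}),S=1)$, where $S=1$ means that the unit passed all filters of the environment. A larger $K^m$ describes sampling stratified at unknown rates. The choice $K^m=\emptyset$ describes uniform randomization followed by selection.

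Following [1], we collect the environments in a *signature matrix*

$$
\mathbf D\in\{0,1\}^{\mathcal F\times[M]},\qquad \mathbf D_{f,m}=\mathbb 1\{f\in\mathcal F^m\}.
$$

**Score functions.** Fix a reference state $v_i^\circ$ for each variable, and let $\delta_i g(v)=g(v)-g(v_i^\circ,v_{-i})$. The score of environment $m$ at node $i$ is

$$
s_i^m\triangleq\delta_i\log p^m=\sum_{f\in\mathcal F}\mathbf D_{f,m}\,\delta_i\log\theta_f. \tag{2}
$$

Only factors whose scope contains $i$ contribute to this sum.

### 2.3 Identifiability criterion

The *target* is an environment $\mathcal F^*$ together with a set $K^*\supseteq I^*$ and a nonempty set $Y$ disjoint from $K^*$. The query is $p^*(v_Y\mid v_{K^*})$. Taking $I^*=X$ and $K^*=X\cup Z$ gives $P^*(y\mid\mathrm{do}(x),z)$. If the target contains filters, the query is this effect in the selected sub-population.

**Definition 1 (Identifiability).** The query is *identifiable* if, for all finite state spaces, any two models that agree on what the sources reveal also agree on the query.

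## 3 Identifiability from selection-biased environments

We first define the linear systems that govern identifiability and then state the main results. The algorithm is presented in Section 4, and the proofs are in Appendix A.

**Definition 2 (Resolved mechanisms).** All filters are *unresolved*. For $i=n,n-1,\dots,1$, let

$$
R_i=\{\text{mechanisms of node }i\}\cup\{\text{unresolved }f: i\in\operatorname{pa}(f)\}.
$$

Let $\mathbf D^{(i)}$ be the submatrix of $\mathbf D$ with rows $R_i$ and columns $\{m:i\notin K^m\}$. A mechanism $f$ of node $i$ is *resolved* if $\mathbf e_f\in\operatorname{im}(\mathbf D^{(i)})$, and *unresolved* otherwise.

The recursion is well defined because a mechanism with parent $i$ belongs to a later node. Next, we specify the part of the target that matters for the query.

- $A$ is the smallest set that contains $Y$, $K^*$, and the parents of the target filters, and is closed under taking parents in the target mechanisms.
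- $\mathcal F^A$ consists of the target filters and the target mechanisms of nodes in $A$. Its indicator vector is $\mathbf t\in\{0,1\}^{\mathcal F}$.
- $\mathcal H$ is the undirected graph on $A$ that joins two nodes if they lie in the scope of one factor of $\mathcal F^A$.
- $B$ is the union of the connected components of $\mathcal H-K^*$ that meet $Y$.

**Theorem 1 (Complete characterization).** *The query is identifiable if and only if*

$$
\mathbf t_{R_i}\in\operatorname{im}(\mathbf D^{(i)})\qquad\text{for every } i\in B. \tag{3}
$$

*This condition can be checked in time polynomial in $n$, $|\mathcal F|$, and $M$. If it holds, Algorithm 1 gives an identifying formula. If it fails, there is a counterexample with four states per variable.*

The theorem requires no faithfulness or genericity assumption. For unconditional effects, it takes a simpler form.

**Corollary 1.** *If the target has no filters and $K^*=I^*$, then $B=A\setminus I^*$. The query is identifiable if and only if the target mechanism of every node in $B$ is resolved.*

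With one biased observational source, the resolved mechanisms are those of the non-ancestors of selection, and Corollary 1 reduces to the criterion for Markovian models in [7]. With more sources, the systems can have fractional solutions, which appear as roots in the formula. Next, we show that these roots are intrinsic.

**Theorem 2 (Necessity of roots).** *For every $q\ge2$, there is an instance with one population, one filter, $q+3$ binary variables, and $q+2$ experiments in which $P(y\mid\mathrm{do}(x))$ is identifiable and has degree exactly $q$ over the field generated by the source probabilities.*

Here, probabilities are regarded as rational functions of the model parameters over $\mathbb C$. A derivation by the rules of do-calculus, marginalization, conditioning, and the chain rule produces a rational expression in its inputs. Hence, no such derivation identifies these effects.

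We now turn to hidden confounding. In the remaining theorems there is one population, meaning one mechanism per node. The sources have $K^m=I^m$, and the query is $P(y\mid\mathrm{do}(x))$ without filters. Mechanisms may have independent hidden roots as additional parents, and these are averaged out in (1). As usual, we require only the observational law of the observed variables to be strictly positive. Let $T$ consist of the parents of the filters and their observed ancestors.

**Theorem 3 (Confounding away from selection).** *Suppose that no hidden variable has a child in $T$. Then the effect is identifiable if and only if*

1. *it is identifiable when the filters are removed from all sources, and*
2. *it is identifiable when the hidden variables are removed from the graph.*

The first condition is the general identifiability problem, which has a complete polynomial-time algorithm [3, 4]. The second is decided by Corollary 1. The last theorem shows that some restriction of this kind is needed.

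**Theorem 4 (Hardness).** *With one population, one filter, one treatment, and one outcome, deciding identifiability is coNP-hard in each of the following settings:*

1. *there is one hidden variable, and every source records all the other variables;*
2. *there are no hidden variables, but a source may record only a subset of the variables.*

Therefore, unless $\mathrm P=\mathrm{NP}$, neither extension of our setting has a complete polynomial-time algorithm.

## 4 Score fusion algorithm

The algorithm moves backward through the causal order. At each node, it subtracts the scores of the mechanisms already recovered and combines the sources to cancel the remaining unknown factors.

> **Algorithm 1: Score fusion**
>
> **Stage 1.** Compute $s_i^m$ for every source $m$ and every $i\notin K^m$.
>
> **Stage 2.** For $i=n,\dots,1$:
> - Form $R_i$, $\mathbf D^{(i)}$, and the residual scores $r_i^m$ in (4).
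> - For each mechanism $f$ of node $i$, solve $\mathbf D^{(i)}\mathbf w=\mathbf e_f$. If there is a solution, mark $f$ as resolved and compute $\theta_f$ by (5).
>
> **Stage 3.** For each $i\in B$, solve $\mathbf D^{(i)}\mathbf w=\mathbf t_{R_i}$.
> - If there is no solution, return "not identifiable."
> - Otherwise, compute $s_i^*$ by (6).
>
> Reconstruct $p^*(v_B\mid v_{K^*})$ from $\{s_i^*:i\in B\}$ and return its marginal on $Y$.

**Stage 1: Source scores.** A source carries exactly the information in its scores outside $K^m$. This is a form of Brook's lemma [18].

**Lemma 1.** *For a positive function $g$ and a set $C$, the functions $\{\delta_i\log g:i\in C\}$ and the normalized function $g/\sum_{v_C}g$ determine each other.*

**Stage 2: Recovering the resolved mechanisms.** For $i\notin K^m$, define

$$
r_i^m=s_i^m-\sum_{f\text{ resolved}:\ i\in\operatorname{pa}(f)}\mathbf D_{f,m}\,\delta_i\log\theta_f. \tag{4}
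$$

When $\mathbf D^{(i)}\mathbf w=\mathbf e_f$, the algorithm sets

$$
\theta_f(v_i\mid v_{\operatorname{pa}(f)})\propto\exp\Big(\sum_m w_m\,r_i^m(v)\Big), \tag{5}
$$

normalized over $v_i$. The normalization recovers the dependence of $\theta_f$ on its parents, which allows $f$ to be subtracted at earlier nodes.

**Lemma 2.** *In every model, Stage 2 recovers all resolved mechanisms.*

**Stage 3: Synthesizing the target.** The query may be identifiable even if some of its mechanisms are not, because only sums of their scores are needed. When $\mathbf D^{(i)}\mathbf w=\mathbf t_{R_i}$, the algorithm sets

$$
s_i^*=\sum_m w_m\,r_i^m+\sum_{f\text{ resolved}:\ i\in\operatorname{pa}(f)}t_f\,\delta_i\log\theta_f. \tag{6}
$$

**Lemma 3 (Soundness).** *If (3) holds, Algorithm 1 returns the query in every model.*

*Proof of Lemmas 1–3.* See Appendix A.1.

**Lemma 4 (Completeness).** *If (3) fails, two models with four states per variable agree on all sources and disagree on the query.*

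*Proof.* See Appendix A.2.

The algorithm solves at most $|\mathcal F|+n$ linear systems with binary coefficients, each of size at most $|\mathcal F|\times M$. Thus, the decision and a recursive formula are obtained in polynomial time. The weights can be taken rational, so the formula uses only arithmetic operations and roots. As with other identification formulas, evaluating it may require summing over many states.

## 5 Examples

**Sources with different filters.** Let $V_1\to V_2$. Suppose that source 1 is selected on $V_1$ and source 2 is selected on $V_2$. Each filter occurs in only one source, so no nontrivial product of powers of $p^1$ and $p^2$ cancels both. The algorithm resolves $\theta_2$ from source 1. It then subtracts the score of $\theta_2$ from source 2 and resolves $\theta_1$.

**A filter shared across populations.** Let $X\to Y\to S$, where the mechanism of $Y$ differs between populations $a$ and $b$ and the filter is common. Suppose that we have biased experiments in both populations and an unbiased one in $a$. The algorithm returns

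$$
P_b(y\mid\mathrm{do}(x))\propto\frac{P_b(y\mid\mathrm{do}(x),S=1)\,P_a(y\mid\mathrm{do}(x))}{P_a(y\mid\mathrm{do}(x),S=1)}.
$$

**Fractional weights.** Let $X\to Y$ and $Y\to U_j\to S$ for $j\in[k]$, where $k=q+1$. Source $0$ sets $X$. Source $j\in[k]$ sets $X$ and all of $U_1,\dots,U_k$ except $U_j$. All sources are biased.

No mechanism of a $U_j$ is resolved. At node $Y$, source $0$ contributes the all-ones column and source $j$ contributes $\mathbf e_Y+\mathbf e_{U_j}$. Hence, $\mathbf w=(-1,1,\dots,1)/q$ resolves the mechanism of $Y$. For any fixed $u$,

$$
P(y\mid\mathrm{do}(x))\propto\left(\frac{\prod_{j=1}^kP(y,u_j\mid\mathrm{do}(x,u_{-j}),S=1)}{P(y,u\mid\mathrm{do}(x),S=1)}\right)^{1/q}. \tag{7}
$$

This is the instance used for Theorem 2.

## 6 Discussion

We have shown that signed combinations of scores, applied node by node, identify every query that fully recorded selection-biased environments determine. Our criterion concerns identifiability in all positive models. Particular parameter values or small state spaces may allow more, and we have not addressed estimation from finite samples. For unrestricted hidden confounding, we have proved hardness but have not given a characterization. Whether that problem is decidable remains open.

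## Appendix A: Proofs

We use two standard facts about directed acyclic graphs (DAGs).

**Fact 1 [19].** Disjoint sets $C_1,C_2$ are d-separated by $C_3$ if and only if $C_3$ separates them in the moral graph of the smallest ancestral set containing $C_1\cup C_2\cup C_3$.

**Fact 2 [20].** For a DAG on binary variables, Lebesgue-almost every choice of conditional probability tables gives a distribution whose conditional independences are exactly the d-separations. In particular, a strictly positive such distribution exists.

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The normalizer does not depend on $v_C$, so normalization preserves $\delta_i\log g$ for $i\in C$. Conversely, move the coordinates in $C$ to their reference states one at a time. This expresses $\log g(v)-\log g(v_C^\circ,v_{-C})$ as a sum of values of the given functions. Exponentiating and normalizing over $v_C$ gives $g/\sum_{v_C}g$. ∎

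**Proof of Lemma 2.** We use downward induction on $i$. The resolved mechanisms with parent $i$ belong to later nodes and have already been recovered, so $r_i^m$ is computable. Every other factor whose scope contains $i$ lies in $R_i$. By (2),

$$
\sum_m w_m r_i^m=\sum_{f\in R_i}[\mathbf D^{(i)}\mathbf w]_f\;\delta_i\log\theta_f. \tag{8}
$$

If $\mathbf D^{(i)}\mathbf w=\mathbf e_f$, this equals $\delta_i\log\theta_f$. Since $\theta_f$ sums to one over $v_i$, (5) follows. ∎

**Proof of Lemma 3.** Sum the nodes outside $A$ out of $p^*$ in decreasing order. Each has a target mechanism, because $I^*\subseteq A$. At its turn, each occurs only in that mechanism, which sums to one. Hence,

$$
p^*(v_A)\propto\prod_{f\in\mathcal F^A}\theta_f(v). \tag{9}
$$

If the scope of a factor in $\mathcal F^A$ meets $B$, it lies in $B\cup K^*$. Summing the product of the other factors over $A\setminus(B\cup K^*)$ gives a function of $v_{K^*}$ alone. Therefore, as a function of $v_B$,

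$$
p^*(v_B\mid v_{K^*})\propto\prod_{f\in\mathcal F^A:\ \text{scope of }f\text{ meets }B}\theta_f(v). \tag{10}
$$

Its score at $i\in B$ is $\sum_f t_f\,\delta_i\log\theta_f$, which equals $s_i^*$ by (6) and (8). Lemma 1 and $Y\subseteq B$ complete the proof. ∎

### A.2 Proof of Lemma 4

Each variable will consist of two bits. The first bits carry a perturbation that no source detects. The second bits transmit it to $Y$.

Call $\mathbf a\in\mathbb R^{\mathcal F}$ *invisible at $k$* if it vanishes outside $R_k$ and $\sum_f a_f\mathbf D_{f,m}=0$ whenever $k\notin K^m$. These vectors form a subspace. For every $\mathbf b\in\mathbb R^{\mathcal F}$, linear duality gives

$$
\mathbf b_{R_k}\in\operatorname{im}(\mathbf D^{(k)})\iff\langle\mathbf a,\mathbf b\rangle=0\ \text{ for all }\mathbf a\text{ invisible at }k. \tag{11}
$$

Let $i$ be the **largest** node of $B$ at which (3) fails.

**Step 1: Choosing the perturbations.** We choose a vector $\mathbf a^k$ invisible at $k$ for every node $k$. Set $\mathbf a^k=0$ for $k<i$. By (11), we can choose $\mathbf a^i$ with $\tau\triangleq\langle\mathbf a^i,\mathbf t\rangle\ne0$.

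Next, take $k=i+1,\dots,n$ in order. For each unresolved mechanism $f$ of node $k$, (11) provides an invisible vector with a nonzero entry at $f$. A real vector space is not a finite union of proper subspaces, so one invisible vector is nonzero at all these entries. Let $\mathbf a^k$ be a multiple of it that is large enough to give

$$
|a_f^k|>\sum_{l<k}|a_f^l| \tag{12}
$$

for all these $f$. If node $k$ has no unresolved mechanism, set $\mathbf a^k=0$.

Note that $a_f^l=0$ when $l$ is outside the scope of $f$. We claim that every mechanism $f$, with $k=o(f)$, either satisfies (12) or has $a_f^l=0$ for all $l$.

- If $f$ is resolved, then $f\notin R_l$ for $l\ne k$, and $a_f^k=0$ by (11).
- If $f$ is unresolved and $k>i$, then (12) holds by construction.
- If $k\le i$, then the right side of (12) is zero, so one of the two alternatives holds.

**Step 2: Constructing the models.** Let $v_k=(\eta_k,\xi_k)\in\{\pm1\}^2$, and define

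$$
h_f(\eta)=\sum_k a_f^k\,\eta_k .
$$

This function depends only on the scope of $f$. For a mechanism with $h_f\equiv0$, set $\pi_f\equiv1/2$. For any other mechanism, fix the values of its parents. By (12), $h_f$ has opposite signs at the two values of $\eta_{o(f)}$. Thus, $1$ is a strict convex combination of the two values of $e^{h_f}$. The weights define a positive conditional distribution $\pi_f$ with

$$
\sum_{\eta_{o(f)}}\pi_f(\eta_{o(f)}\mid\eta_{\operatorname{pa}(f)})\,e^{h_f(\eta)}=1. \tag{13}
$$

For a filter, let $\pi_f$ be the constant $\exp(-\sum_k|a_f^k|)$.

For a mechanism, let $\gamma_f$ be a positive conditional distribution of $\xi_{o(f)}$ given $\xi_{\operatorname{pa}(f)}$ and $\eta_{o(f)}$. For a filter, let $\gamma_f$ be a function of $\xi_{\operatorname{pa}(f)}$ with values in $(0,1]$. We specify these in Step 4. Define

$$
\theta_f=\pi_f\gamma_f,\qquad \tilde\theta_f=\pi_f\gamma_f\,e^{h_f}.
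$$

All mechanisms are positive and, by (13), normalized. All filters take values in $(0,1]$. Hence, $\theta$ and $\tilde\theta$ are both models.

**Step 3: Comparing the models.** For source $m$,

$$
\tilde p^m(v)\propto p^m(v)\exp\Big(\sum_k\eta_k\sum_f a_f^k\,\mathbf D_{f,m}\Big).
$$

The inner sum vanishes for $k\notin K^m$. Therefore, $\tilde p^m(v\mid v_{K^m})=p^m(v\mid v_{K^m})$, and the models agree on all sources.

By (10), the ratio of the two target conditionals, as a function of $v_B$, is proportional to $\exp(\sum_{k\in B}\langle\mathbf a^k,\mathbf t\rangle\eta_k)$. The terms with $k<i$ vanish because $\mathbf a^k=0$. The terms with $k>i$ vanish by (11) and the maximality of $i$. Thus,

$$
\tilde p^*(v_B\mid v_{K^*})\propto p^*(v_B\mid v_{K^*})\,e^{\tau\eta_i}.
$$

Marginalizing, with expectations taken under $p^*$, gives

$$
\frac{\tilde p^*(\xi_Y\mid v_{K^*})}{p^*(\xi_Y\mid v_{K^*})}=\frac{\mathbb E[e^{\tau\eta_i}\mid\xi_Y,v_{K^*}]}{\mathbb E[e^{\tau\eta_i}\mid v_{K^*}]}. \tag{14}
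$$

Since $\tau\neq0$, it remains to choose $\gamma$ so that the conditional odds of $\eta_i$ vary with $\xi_Y$ for some $v_{K^*}$.

**Step 4: Transmitting the perturbation.** Form an auxiliary DAG with a node $\xi_k$ for each $k\in A$, a node $\sigma_f$ for each target filter, and a root $\omega$. Its edges are as follows.

- If $k$ has target mechanism $f$, then $\xi_k$ has parents $\xi_{\operatorname{pa}(f)}$.
- The node $\sigma_f$ has parents $\xi_{\operatorname{pa}(f)}$.
- There is one further edge, $\omega\to\xi_i$.

By the definition of $A$, the smallest ancestral set containing $\xi_Y$, $\xi_{K^*}$, and $\sigma$ is the whole DAG. Its moral graph contains $\mathcal H$ and the edge between $\omega$ and $\xi_i$. Since $i\in B$, Fact 1 shows that $\omega$ and $\xi_Y$ are not d-separated by $(\xi_{K^*},\sigma)$.

By Fact 2, there is a strictly positive binary distribution $\mu$, factorizing over this DAG, under which $\omega$ and $\xi_Y$ are dependent given some value of $(\xi_{K^*},\sigma)$. After relabeling the states of the $\sigma_f$, we may write this value as $(c,\mathbf 1)$. Then

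$$
\lambda(\xi_Y)=\frac{\mu(\xi_Y,\ \xi_{K^*}=c,\ \sigma=\mathbf 1\mid\omega=1)}{\mu(\xi_Y,\ \xi_{K^*}=c,\ \sigma=\mathbf 1\mid\omega=-1)}
$$

is not constant.

For a mechanism $f\in\mathcal F^A$, let $\gamma_f$ be the conditional table of $\xi_{o(f)}$ under $\mu$, with $\eta_i$ in place of $\omega$. This is allowed because $\omega$ enters only the table of $\xi_i$, and $i\notin K^*$ has a target mechanism. For a target filter, set $\gamma_f=\mu(\sigma_f=1\mid\xi_{\operatorname{pa}(f)})$. Set all other $\gamma_f$ to $1/2$. By (9),

$$
p^*(v_A)\propto\Big(\prod_{f\in\mathcal F^A}\pi_f(\eta)\Big)\,\frac{\mu(\xi_A,\sigma=\mathbf 1\mid\omega=\eta_i)}{\prod_{k\in I^*}\mu(\xi_k)}.
$$

Fix any $v_{K^*}$ with $\xi_{K^*}=c$. The denominator is then constant because $I^*\subseteq K^*$. Summing out all remaining bits other than $\eta_i$ and $\xi_Y$ gives

$$
\frac{p^*(\eta_i=1\mid\xi_Y,v_{K^*})}{p^*(\eta_i=-1\mid\xi_Y,v_{K^*})}=C\,\lambda(\xi_Y),
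$$

where $C>0$ does not depend on $\xi_Y$. Hence, (14) is not constant in $\xi_Y$, and the two models disagree on the query. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Theorem 1 follows from Lemmas 3 and 4 and the complexity bound in Section 4.

In the setting of Corollary 1, every node of $A\setminus I^*$ has a directed path to $Y$ that avoids $I^*$. Thus, $B=A\setminus I^*$, and $\mathbf t$ indicates the target mechanisms of $B$. Let $f$ be the target mechanism of $i\in B$. If the target mechanisms of all later nodes in $B$ are resolved, then $\mathbf t_{R_i}=\mathbf e_f$. In that case, (3) holds at $i$ exactly when $f$ is resolved. Downward induction gives both directions. ∎

### A.4 Proof of Theorem 2

Take the last example of Section 5 with states $\{0,1\}$. Denote its factors by $\theta_Y,\theta_1,\dots,\theta_k,\theta_S$. Let $E$ be the field of rational functions over $\mathbb C$ in their free parameters. Let $E_0$ be the subfield generated over $\mathbb C$ by the source probabilities.

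Fix $x$ and let $\rho=\theta_Y(1\mid x)/\theta_Y(0\mid x)$. This generates the same extension of $E_0$ as $\theta_Y(y\mid x)$, for either $y$. By (7), $\rho^q\in E_0$, so the degree is at most $q$.

For the lower bound, let $\zeta$ be a primitive $q$-th root of unity. For each $j$, define $g_j(0),g_j(1)\in E$ by the nonsingular system

$$
\sum_{u}\theta_j(u\mid y)\,g_j(u)=\zeta^y,\qquad y\in\{0,1\}.
$$

By Cramer's rule, their numerators are $\theta_j(1\mid1)-\zeta\theta_j(1\mid0)$ and $\zeta\theta_j(0\mid0)-\theta_j(0\mid1)$, so both are nonzero in $E$. Define a rational map of the parameters by

$$
\tilde\theta_j(u\mid y)=\zeta^{-y}\theta_j(u\mid y)g_j(u),\qquad
\tilde\theta_Y(y\mid x)=\frac{\zeta^y\theta_Y(y\mid x)}{N(x)},\qquad
\tilde\theta_S(u)=\frac{\theta_S(u)}{\prod_jg_j(u_j)},
$$

where $N(x)=\theta_Y(0\mid x)+\zeta\theta_Y(1\mid x)$. The new mechanisms sum to one. Applying the same construction to $\tilde\theta$ with $\zeta^{-1}$ produces the multipliers $1/g_j$ and returns $\theta$. Thus, the map is birational and induces an automorphism of $E$ over $\mathbb C$.

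In source $0$, the product (1) is multiplied by $\zeta^{(1-k)y}/N(x)=1/N(x)$. In source $j$, it is multiplied by $1/(N(x)\prod_{l\ne j}g_l(u_l))$. Each multiplier depends only on variables set in that source, so it disappears upon conditioning. Therefore, the automorphism fixes $E_0$.

The automorphism sends $\rho$ to $\zeta\rho$. Hence, $\rho,\zeta\rho,\dots,\zeta^{q-1}\rho$ are distinct roots of the minimal polynomial of $\rho$, and the degree is exactly $q$. ∎

### A.5 Proof of Theorem 3

Both conditions are necessary, since a model may have constant filters or mechanisms that ignore their hidden parents.

For sufficiency, let $N=[n]\setminus T$ and let $h$ denote the hidden variables. Define

$$
Q^m(v)=\sum_hP(h)\prod_{i\in N\setminus I^m}\theta_i(v_i\mid v_{\operatorname{pa}(i)},h).
$$

Since $T$ is ancestral and has no hidden parents, $p^m$ is proportional to $Q^m$ times a function of $v_T$. This function is the product of the filters of source $m$ and its mechanisms in $T$. Moreover, $Q^m$ sums to one over $v_{N\setminus I^m}$. Hence, the source determines both $Q^m$ and this product normalized over $v_{T\setminus I^m}$.

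Let $\theta$ and $\tilde\theta$ agree on all sources. Replace their mechanisms in $N$ by uniform distributions. The resulting models have no hidden variables and still agree on all sources. By condition 2, Corollary 1, and Lemma 2, $\theta$ and $\tilde\theta$ have the same mechanisms on $T\cap B$.

Now let $\hat\theta$ take its mechanisms in $T$ from $\theta$ and everything else from $\tilde\theta$. Its observational law is positive. Since $Q^m=\tilde Q^m$, the models $\theta$ and $\hat\theta$ have the same unfiltered source distributions. By condition 1, they have the same effect.

Finally, $\hat\theta$ and $\tilde\theta$ differ only in mechanisms of nodes outside $B$. These nodes are intervened on or are not ancestors of $Y$ in the target, so their mechanisms do not enter the effect. Hence, all three models have the same effect. ∎

### A.6 Proof of Theorem 4

Let $\varphi$ be a CNF formula with $r\ge1$ Boolean variables and nonempty clauses. We construct, in polynomial time, an instance that is identifiable exactly when $\varphi$ is unsatisfiable. We begin with the first setting.

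**Construction.** For each of the $2r$ literals $\ell$, introduce nodes $L_\ell$ and $U_\ell$.

- One hidden variable is the only parent of all the $L_\ell$. Thus, their joint law $Q$ is an arbitrary positive distribution.
- The parents of $U_\ell$ are all $L_{\ell'}$ with $\ell'\ne\ell$.
- The parents of the filter are all the $U_\ell$.
- The treatment $X$ is a root. The outcome $Y$ has parents $X$ and all the $L_\ell$.

Every source is biased and sets $X$. There are two types.

- For each Boolean variable $z$, a *variable source* also sets all $U_\ell$ except $U_z$ and $U_{\bar z}$.
- For each clause $c$, a *clause source* also sets all $U_\ell$, and all $L_\ell$ with $\ell\in c$.

Every source reveals $\theta_Y$. A clause source fixes all parents of the filter, so the only other information it reveals is the marginal of $Q$ on the literals outside $c$. The query is $\sum_lQ(l)\,\theta_Y(y\mid x,l)$.

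**Case 1: $\varphi$ is unsatisfiable.** We adapt the uniqueness argument for log-linear models [21]. Take two models that agree on all sources, and let $g=\log(\tilde Q/Q)$. For a set $J$ of literals, define

$$
g_J(l)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,g(l_{J'},l^\circ_{-J'}).
$$

This depends only on $l_J$, and $g=\sum_Jg_J$ by Möbius inversion.

Equate the two laws in the variable source for $z$, holding $x,u,y$ fixed. Since $\theta_Y=\tilde\theta_Y$,

$$
g=\log\frac{\theta_{U_z}}{\tilde\theta_{U_z}}+\log\frac{\theta_{U_{\bar z}}}{\tilde\theta_{U_{\bar z}}}+\text{constant}.
$$

The first term does not depend on $l_z$, and the second does not depend on $l_{\bar z}$. Hence, $g_J=0$ whenever $J$ contains a complementary pair of literals.

Any other set $J$ is disjoint from some clause, since otherwise it would extend to a satisfying assignment. The source for that clause shows that $Q$ and $\tilde Q$ have the same marginal on $J$. Therefore,

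$$
\sum_l\big(\tilde Q(l)-Q(l)\big)\log\frac{\tilde Q(l)}{Q(l)}=\sum_J\sum_l\big(\tilde Q(l)-Q(l)\big)g_J(l)=0.
$$

Every term on the left is nonnegative and vanishes only if $\tilde Q(l)=Q(l)$. Thus, $\tilde Q=Q$, and the query is identifiable.

**Case 2: $\varphi$ is satisfiable.** Let $J$ be the set of true literals in a satisfying assignment. Give all observed variables the states $\pm1$, and let $\chi=\prod_{\ell\in J}l_\ell$. Define

$$
Q=2^{-2r},\qquad\tilde Q=2^{-2r}(1+\chi/4).
$$

For $\ell\in J$, let $U_\ell$ be uniform in both models. For $\ell\notin J$, the parents of $U_\ell$ determine $\chi$, so we may set

$$
\theta_{U_\ell}=\frac{1+\chi u_\ell/2}{2},\qquad
\tilde\theta_{U_\ell}=\theta_{U_\ell}\cdot\frac{1+u_\ell/2}{1+\chi/4}.
$$

Both are positive and sum to one over $u_\ell$. Finally, set

$$
\theta_S=2^{-r},\qquad\tilde\theta_S=\frac{2^{-r}}{\prod_{\ell\notin J}(1+u_\ell/2)},\qquad
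\theta_Y=\tilde\theta_Y=\frac{1+xy\chi/2}{2}.
$$

Both filters take values in $(0,1]$.

In a variable source, exactly one of the two free nodes $U_z,U_{\bar z}$ belongs to a false literal. The change in its mechanism cancels both the change in $Q$ and its own term in $\tilde\theta_S$. The remaining ratio depends only on set variables, so the models agree on this source. Every clause meets $J$, so the marginal of $\tilde Q$ outside that clause is uniform. Hence, the models also agree on every clause source. However, the query equals $1/2$ in the first model and $(1+xy/8)/2$ in the second.

The reduction also holds if confounding is represented by bidirected edges between all pairs of the $L_\ell$. Case 1 is unchanged. For Case 2, list $J=\{\ell_1,\dots,\ell_r\}$ and take independent signs $\varepsilon_0,\dots,\varepsilon_{r-1}$, where $\varepsilon_0$ has mean $1/4$ and the others are uniform. Set $\varepsilon_r=1$ and $L_{\ell_j}=\varepsilon_{j-1}\varepsilon_j$, and let the remaining $L_\ell$ be independent and uniform. This realizes $\tilde Q$.

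**The second setting.** Delete the hidden variable and join the $L_\ell$ by a complete DAG, so that $Q$ is again an arbitrary positive distribution. Keep the variable sources, which still reveal $\theta_Y$. Let the source for clause $c$ set $X$ and all the $U_\ell$, and record only the $L_\ell$ with $\ell\notin c$. It reveals the same marginal of $Q$ as before, so both cases apply without change. ∎
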